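\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\e}{{\rm e}}
\begin{document}

\title{An Inverse Spectral Problem for Complex Networks with Two Species of Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sparse bipartite random network is specified by two degree distributions, but it has only one limiting spectral density. We ask whether the density determines both distributions. We consider networks with a giant component, leaves of both species, a finite degree moment of some order greater than one, and a degree tail which is at least $k^{-Ck}$ along a subsequence. The bipartite static scale free model with mean degree $p\ge1$ is an example. Within this class the degree distributions of the non-isolated nodes are determined, up to exchange of the species, by the atoms of the spectral density on any half line $\mu>\mu_0$. This holds for the adjacency matrix and for the Laplacian. For the adjacency matrix of networks with prescribed expected degrees, we also show that uniqueness is lost in the limit $p\to\infty$, and that it is restored by the first correction in $1/p$.
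\end{abstract}

\section{Introduction}

Work on the spectra of complex networks usually proceeds from the degrees to the eigenvalues. If the degree distribution has a power law tail with exponent $\lambda$, the adjacency spectral density is found to decay with exponent $2\lambda-1$ \cite{DGMS,RAKK}. Nagao \cite{N} extended the static model of Goh, Kahng and Kim \cite{GKK} to networks with two species A and B, in which every edge joins nodes of different species. By a replica calculation at large mean degree he obtained the exponent $2\min(\lambda_A,\lambda_B)-1$. Thus the leading tail reveals one number about one of the two species.

In this paper we go in the opposite direction. Can the two degree distributions, in their entirety, be read from the spectral density?

There are reasons to expect that they cannot. The $2k$-th spectral moment involves the $k$-th factorial moments of the two distributions only through one linear combination, so each order gives one equation for two new unknowns. For scale free networks all but finitely many moments diverge anyway. At large mean degree the spectral density is a free multiplicative convolution (see \cite{DLZ} for one species and \cite{HP} for singular values of directed networks), and a convolution does not determine its factors.

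Nevertheless the answer is affirmative at finite mean degree, for both the adjacency and the Laplacian matrix (Theorem 1). We assume a giant component, leaves of both species, a finite degree moment of order $1+\eta$, and a degree tail not much lighter than a Poisson tail. No parametric form is assumed. The information is carried by the atoms of the spectral density. Even when the network is scale free, its finite components have exponentially decaying sizes, and we show that they account for almost all of the atomic mass far out in the tail. A hub in a finite component produces an eigenvalue, or a squared eigenvalue, $x$. When $x$ is expanded in the base $x$ itself, its first few digits are sums of independent contributions from the neighbours of the hub. The law of these digits yields the degree distributions of the first and second neighbours, and these belong to different species.

For networks with prescribed expected degrees we also determine what happens to the adjacency spectrum as the mean degree $p$ grows (Theorem 2). In the limit, every such network has the same spectral density as one in which species A is homogeneous. The term of order $1/p$ separates the species again, through an explicit quadratic equation.

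We know of no earlier treatment of this inverse problem. Whether an individual sparse graph is determined by its spectrum is a different question \cite{Sch,VV}. Our proofs build on the following work. The limiting density and its resolvent recursion, including the bipartite case, were treated by Bordenave and Lelarge \cite{BL}. The structure of adjacency atoms on unimodular trees is due to Salez \cite{Sal}. Expansions of hub eigenvalues in terms of neighbourhood counts were developed for Erd\H{o}s--R\'enyi graphs by Alt, Ducatez and Knowles \cite{ADK} and by Hiesmayr and McKenzie \cite{HM}. The latter showed that the first two counts order the top eigenvalues lexicographically. Corrections in $1/p$ for one species were studied in \cite{RB,NR} and, rigorously for Erd\H{o}s--R\'enyi graphs, in \cite{EM}.

In \S2 we define the networks and state the assumptions. In \S3 we prove uniqueness at finite mean degree, and in \S4 we treat large mean degree. The estimates used in these sections are proved in Appendices A, B and C.

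\section{Networks with Two Degree Distributions}

Let $P^{(A)}$ and $P^{(B)}$ be degree distributions with finite positive means $m_A$ and $m_B$. For a species $s$, the other species is written $\bar s$. Put
\begin{equation}
a_s(k)=\frac{(k+1)P^{(s)}(k+1)}{m_s},\qquad g_s(u)=\sum_{k\ge0}a_s(k)u^k .
\end{equation}
Knowing $a_s$ is the same as knowing the degree distribution of the non-isolated nodes of species $s$.

Seen from a uniformly chosen node, a large random bipartite network with these degrees converges to the following tree $T$. The root $o$ has species A with probability $c/(1+c)$, where $c=m_B/m_A$, and species B otherwise. A root of species $s$ has $k$ children with probability $P^{(s)}(k)$. Any other node of species $s$ has $k$ children with probability $a_s(k)$. All these numbers are independent, and the species alternate. A non-root node together with its descendants is called a \emph{branch}, and the species of a branch is that of its top node.

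The tree $T$ obeys the mass transport principle \cite{AL}: if nodes send non-negative masses to one another by a rule which does not refer to the root, then the root sends and receives the same expected mass. In particular, on a finite tree the root is uniformly placed.

Let $J$ be the adjacency operator ${\cal A}$ or the Laplacian ${\cal L}$ of $T$. It is almost surely essentially self-adjoint on finitely supported vectors \cite[Lemma 3.1]{Bo}. The \emph{spectral density} $\rho$ is the expectation of the spectral measure of $J$ at $o$. It is the limit of the eigenvalue distributions of the finite networks \cite[Theorem 3.2]{Bo}.

We call the network \emph{admissible} if the following hold.
\begin{itemize}
\item[(i)] There are leaves: $a_A(0)>0$ and $a_B(0)>0$.
\item[(ii)] There is a giant component: $g_A'(1),g_B'(1)\in(0,\infty]$ and $g_A'(1)g_B'(1)>1$.
\item[(iii)] For some $0<\eta\le1$, $\sum_k k^\eta\{a_A(k)+a_B(k)\}<\infty$.
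\item[(iv)] For some $C$, $a_A(k)+a_B(k)\ge k^{-Ck}$ for infinitely many $k$.
\end{itemize}

Our main examples are the networks with prescribed expected degrees, which we call \emph{weight models}. Let $U$ and $V$ be strictly positive random variables with $\E U=1$ and $\E V=c\ge1$. The degrees of species A and B are Poisson with random means $pU$ and $pV$. Writing $\hat U$ and $\hat V$ for the size-biased variables, we have
\begin{equation}\label{mixed}
g_A(u)=\E\,\e^{-p\hat U(1-u)},\qquad g_B(u)=\E\,\e^{-p\hat V(1-u)} .
\end{equation}
Here (i) and (iv) are automatic, and (iii) holds if $U$ and $V$ have finite moments of order $1+\eta$. Condition (ii) reads $p^2\,\E U^2\,\E V^2>c$.

By the local limit theorem for inhomogeneous random graphs \cite[Chapter 3]{H}, the static model of \cite{N} is the weight model with
\begin{equation}
U=(1-\alpha)\upsilon^{-\alpha},\qquad V=c(1-\beta)\upsilon^{-\beta},\qquad 0<\alpha,\beta<1,
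\end{equation}
where $\upsilon$ is uniform on $(0,1)$. It is admissible whenever it has a giant component, and in particular for all $p\ge1$.

Let $q_s$ be the probability that a branch of species $s$ is finite. Then $q_s=g_s(q_{\bar s})$, and $0<q_s<1$ by (i) and (ii). Let $Q_s$ be the law of this branch conditioned to be finite, with the species labels forgotten. By the classical duality of branching processes, $Q_s$ is the law of a branching process whose generations alternate between the generating functions $g_s^*$ and $g_{\bar s}^*$, where
\begin{equation}\label{dual}
g_s^*(u)=g_s(q_{\bar s}u)/q_s .
\end{equation}
The next lemma is proved in Appendix A. We write $|F|$ for the number of nodes of $F$. The letters $C$ and $\gamma$ denote positive constants which may change from line to line.

\begin{lemma}
Assume (i) and (ii). Then $|F|$ has an exponential moment under $Q_s$, and $\E[\e^{\gamma|T|};|T|<\infty]<\infty$. Among networks satisfying (i) and (ii), the pair $(g_A^*,g_B^*)$ determines $(g_A,g_B)$.
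\end{lemma}

\section{Spectral Density at Finite Mean Degree}

\begin{theorem}
Let $\rho$ and $\rho'$ be the spectral densities of two admissible networks, both for the adjacency matrix or both for the Laplacian. If $\rho(\{\mu\})=\rho'(\{\mu\})$ for all sufficiently large $\mu$, then $(a_A',a_B')$ equals $(a_A,a_B)$ or $(a_B,a_A)$.
\end{theorem}

By (\ref{mixed}) and the uniqueness of Laplace transforms, this has the following consequence.

\begin{corollary}
Among admissible weight models, either spectral density determines the laws of $pU$ and $pV$ up to exchange. For the static model with a giant component it determines $(p,c,\alpha,\beta)$, up to the exchange of $\alpha$ and $\beta$ when $c=1$.
\end{corollary}

The case $a_A=a_B$ of the theorem covers ordinary networks with one species.

To treat the two matrices together, we define the \emph{level} of a positive eigenvalue $\mu$ to be $x=\mu^2$ if $J={\cal A}$, and $x=\mu$ if $J={\cal L}$. For a finite tree $G$, let $N_G$ be the counting measure of its levels, $\Lambda(G)$ the largest level (zero for a single node) and $\Delta(G)$ the largest degree. In Appendix A we show that
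\begin{equation}\label{top}
\Lambda(G)\le\Delta(G)+2\sqrt{|G|}\le3|G| .
\end{equation}

Let $\nu$ be the atomic part of $\rho$ on $(0,\infty)$, written in the variable $x$. The contribution of the finite components to $\nu$ is
\begin{equation}
\nu_0=\E\big[N_T/|T|;\ |T|<\infty\big].
\end{equation}
The giant component has atoms too. The following bound on them is proved in Appendix B.

\begin{lemma}
For an admissible network and all large $y$,
\[
(\nu-\nu_0)[y,\infty)\le \e^{-\gamma y}\,\Prob\big(|T|\le y^{3/2},\ \Lambda(T)\ge y\big)+\e^{-\gamma y^{3/2}} .
\]
\end{lemma}

We next describe the level produced by a hub. Let $F$ be a finite branch with top node $v$, and let $J_F$ be the restriction of $J$ to $F$. For the Laplacian, the diagonal entry at $v$ includes the edge to the parent. Define integers $w_0(F)=1$ and
\begin{equation}
w_n(F)=\begin{cases}(J_F^{2n})_{vv},&J={\cal A},\\ (J_F^{n-1})_{vv},&J={\cal L},\end{cases}\qquad n\ge1 .
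\end{equation}
If $v$ has $\ell_1$ children and $\ell_2$ grandchildren, then
\begin{equation}\label{w}
\begin{aligned}
{\cal A}:\quad& w_1=\ell_1,\quad w_2=\ell_1^2+\ell_2;\\
{\cal L}:\quad& w_1=1,\quad w_2=\ell_1+1,\quad w_3=w_2^2+\ell_1,\\
&w_4=w_2^3+2\ell_1w_2+\ell_1+\ell_2 .
\end{aligned}
\end{equation}
Accordingly we set $r=2$ for ${\cal A}$ and $r=4$ for ${\cal L}$.

The two networks of Theorem 1 provide four laws $Q_A,Q_B,Q_A',Q_B'$. Under each of them the means $\bar w_n=\E w_n$ are finite. Fix $\theta\in(0,1)$ outside the countable additive group generated by all these means. The \emph{digits} $D_n(x)$ of a number $x>0$ are defined by
\begin{equation}\label{digits}
\omega_0=1,\qquad x\omega_n=D_n+\omega_{n+1},\qquad D_n\in\mathbb Z,\quad \omega_{n+1}\in[\theta,\theta+1).
\end{equation}
This is a shifted form of R\'enyi's expansion in a non-integer base \cite{Re}. The digit $D_0$ equals $d$ exactly on the window $I_d=[d+\theta,d+\theta+1)$. We write $D=(D_1,\dots,D_r)$, and note that $D=O(d)$ on $I_d$.

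For each of the four laws, define integers $j_0=1,j_1,\dots,j_{r+1}$ successively by
\begin{equation}\label{carry}
\sum_{m=0}^n j_m\bar w_{n-m}\in(\theta,\theta+1),\qquad 1\le n\le r+1 .
\end{equation}
The choice of $\theta$ makes this possible in exactly one way. These integers account for the carries between digits. Put
\begin{equation}\label{xi}
\xi_n(F)=\sum_{m=0}^n j_mw_{n-m}(F),\qquad \xi=(\xi_1,\dots,\xi_r).
\end{equation}
The next lemma is proved in Appendix A. The symbol $O(k^{-\infty})$ means $O(k^{-n})$ for every $n$.

\begin{lemma}
Join a root to $k$ independent branches $F_1,\dots,F_k$, all having the same one of the four laws.

(a) With probability $1-O(k^{-\infty})$, the resulting tree has at most $Ck$ nodes, the root is its only node of maximal degree, and exactly one level $X$, counted with multiplicity, exceeds $k/2$. On the same event $X\in I_{k-j_1}$ and
\begin{equation}\label{sum}
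D(X)=\sum_{l=1}^k\xi(F_l)-(j_2,\dots,j_{r+1}).
\end{equation}

(b) If $d$ is large, $d/2\le k\le d^{3/2}$ and $k\ne d+j_1$, then the tree has a level in $I_d$ with probability at most $\e^{-\gamma d}$.
\end{lemma}

We now prove Theorem 1 in three steps.

\medskip\noindent{\bf Step 1}\medskip

\noindent We first find windows in which $\nu$ is governed by single hubs. For $k\ge1$, let $\pi_s(k)$ be the probability that $T$ is finite and that the root has $k$ children, of species $s$. Given this event, the $k$ branches are independent with law $Q_s$. Also $\pi_s(k)$ is a constant multiple of $P^{(\bar s)}(k)q_s^k$.

Put $b_s(d)=\pi_s(d+j_1)$, where $j_1$ belongs to $Q_s$ and the value is zero if $d+j_1<1$. Let $b(d)$ be the largest of $b_A(d),b_B(d),b_A'(d),b_B'(d)$. Then $b(d)\to0$, and by (iv) we have $b(n)\ge n^{-Cn}$ for infinitely many $n$.

For a large such $n$, let $d$ maximise $b(k)\exp\{\min(k,n)\ln^2n\}$ over $k\ge1$. Comparison with $k=n$ gives $b(d)\ge b(n)$. Since $b\le1$, it also gives $d\ge n/2$. Comparison with a general $k$ gives $b(k)\le b(d)\exp\{(d-k)_+\ln^2(2d)\}$. Hence there is a sequence $d\to\infty$ along which, for both networks,
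\begin{equation}\label{good}
b(d)\ge\e^{-Cd\ln d},\qquad \max_s\sup_{k\ge d-2d^{3/4}}\pi_s(k)\le b(d)\,\e^{o(d)} .
\end{equation}
From now on $d$ runs through this sequence. We call a quantity \emph{negligible} if it is $b(d)O(d^{-\infty})$. By (\ref{good}), $\e^{-\gamma d^{3/2}}$ is negligible.

By (\ref{top}), a tree with at most $d^{3/2}$ nodes and a level at least $d$ has maximal degree in ${\cal R}=[d-2d^{3/4},d^{3/2}]$. Since the root is uniformly placed,
\[
\Prob\big(|T|\le d^{3/2},\ \Lambda(T)\ge d\big)\le d^{3/2}\sum_s\sum_{k\in{\cal R}}\pi_s(k)\le b(d)\,\e^{o(d)} .
\]
Lemma 2 therefore shows that $(\nu-\nu_0)(I_d)$ is negligible.

Let $n_\Delta$ be the number of nodes of maximal degree. The uniform placement of the root also gives
\[
\nu_0=\E\big[N_T/n_\Delta;\ |T|<\infty,\ \deg o=\Delta(T)\big].
\]
Consider the contributions to $I_d$ in this formula. Trees with more than $d^{3/2}$ nodes contribute negligibly by Lemma 1. In the remaining trees the root has $k\in{\cal R}$ branches of some species $s$, and $N_T$ has mass at most $d^{3/2}$. The terms with $k\ne d+j_1$ are negligible in total, by Lemma 3(b) and (\ref{good}). The term with $k=d+j_1$ is described by Lemma 3(a), up to a negligible error.

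Let $\Xi_s(d)$ be the right side of (\ref{sum}) for the law $Q_s$ and $k=d+j_1$. For every polynomial $\Phi$ we obtain
\begin{equation}\label{window}
\int_{I_d}\Phi(D(x))\,\nu({\rm d}x)=\sum_{s}b_s(d)\,\E\,\Phi(\Xi_s(d))+b(d)\,O(d^{-\infty}).
\end{equation}
Here we used that $D=O(d)$ on $I_d$. We also used the Cauchy--Schwarz inequality to restore the exceptional event of Lemma 3(a) in $\E\,\Phi(\Xi_s(d))$. The same formula holds for the second network, and by hypothesis the two left sides are equal for large $d$.

\medskip\noindent{\bf Step 2}\medskip

\noindent We claim that two of the four laws coincide if they give the same joint moments to their vectors $\xi$.

By (\ref{w}), subtracting from each $w_n$ a fixed polynomial in $w_1,\dots,w_{n-1}$ produces a vector $(u_1,\dots,u_r)$ equal to $(\ell_1,\ell_2)$ for ${\cal A}$ and to $(0,\ell_1,0,\ell_2)$ for ${\cal L}$. Suppose inductively that the two laws have the same $j_m$ for $m<n$, where $n\le r$. By (\ref{xi}), $u_n+j_n$ is then the same polynomial in $\xi$ for both laws, so it has the same moments under both. It has an exponential moment by Lemma 1, and hence it has the same distribution under both. Its least possible value is $j_n$, because the branch can be a single node. Thus $j_n$ agrees as well.

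It follows that $(\ell_1,\ell_2)$ has the same joint moments, and hence the same distribution, under both laws. Under $Q_s$ the generating function of $\ell_1$ is $g_s^*$. Given $\ell_1=k$, that of $\ell_2$ is $(g_{\bar s}^*)^k$, and some $k\ge1$ has positive probability. So the pair $(g_s^*,g_{\bar s}^*)$ is determined, which proves the claim.

\medskip\noindent{\bf Step 3}\medskip

\noindent Suppose that neither $Q_A$ nor $Q_B$ equals $Q_A'$ or $Q_B'$. Subtract the two versions of (\ref{window}), divide by $b(d)$, and merge terms which have the same law. Only terms of the same sign are merged. We obtain $m\le4$ distinct laws and coefficients $c_i(d)$ such that
\begin{equation}\label{relation}
\sum_{i=1}^m c_i(d)\,\E\,\Phi(\Xi_i(d))=O(d^{-\infty}),\qquad \max_i|c_i(d)|\ge1,
\end{equation}
for every polynomial $\Phi$.

By Step 2, for $v\in\mathbb R^r$ outside finitely many proper algebraic subsets, the variables $v\cdot\xi$ have pairwise different formal cumulant series $\kappa_1(t),\dots,\kappa_m(t)$. Fix such a $v$. The formal moment series of $v\cdot\Xi_i(d)$ is
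\[
f_i(t)=\exp\big\{(d+j_1)\kappa_i(t)-t\,v\cdot(j_2,\dots,j_{r+1})\big\},
\]
with the integers $j_n$ of the $i$-th law. Its Taylor coefficients are polynomials in $d$.

Regard $d$ as an indeterminate. The quotient $f_i^{(l)}/f_i$ equals $d^l(\kappa_i')^l$ plus lower powers of $d$. Hence the Wronskian of $f_1,\dots,f_m$, divided by $\prod_if_i$, is a polynomial in $d$ with leading coefficient
\[
\prod_{i<l}\{\kappa_l'(t)-\kappa_i'(t)\}\ne0 .
\]
So the $f_i$ are linearly independent over the field $\mathbb R(d)$. There are therefore $m$ orders at which their Taylor coefficients form a matrix whose determinant is a non-zero polynomial in $d$. The inverse of this matrix grows at most polynomially. Applying (\ref{relation}) to the corresponding powers of $v\cdot\Xi_i$ gives $c_i(d)=O(d^{-\infty})$ for all $i$, which is a contradiction.

Thus $Q_s=Q'_{s'}$ for some $s$ and $s'$. The two networks then have the same pair of dual generating functions up to exchange, and Lemma 1 completes the proof of Theorem 1. \qed

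\medskip
The atoms used in this proof have exponentially small mass, so the theorem does not provide a practical estimator. It also leaves open the cases of bounded degrees, of networks in which a species has no leaves, and of networks without a giant component.

\section{Large Mean Degree}

In this section $\rho_p$ is the adjacency spectral density of a weight model with $U$ and $V$ fixed. No moments beyond the means are assumed. Put
\begin{equation}
{\cal G}_p(z)=\int\frac{z\mu^2}{p+z\mu^2}\,\rho_p({\rm d}\mu),\qquad z>0 .
\end{equation}
Since $\rho_p$ is symmetric, this is equivalent to the Stieltjes transform of the law of $\mu/\sqrt p$ on the imaginary axis. The functions
\begin{equation}
y_A(t)=\E\frac{t}{1+t\hat U},\qquad y_B(t)=\E\frac{t}{1+t\hat V}
\end{equation}
map $(0,\infty)$ increasingly onto $(0,1)$ and $(0,1/c)$. Let $\sigma$ and $\tau$ be their respective inverses. They are real analytic, and $\sigma(Y)/Y$ and $\tau(Y)/Y$ increase from the value $1$ at $Y=0+$. Hence $\sigma(Y)\tau(Y)/Y$ has a positive derivative and maps $(0,1/c)$ onto $(0,\infty)$. We define $Y(z)$ by
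\begin{equation}\label{Y}
\sigma(Y)\,\tau(Y)=zY .
\end{equation}

\begin{theorem}
(a) For every weight model and every $z>0$, as $p\to\infty$,
\begin{equation}\label{expansion}
{\cal G}_p(z)=\frac{2c}{1+c}\left\{Y(z)-\frac{z}{2p}\frac{{\rm d}}{{\rm d}z}\,\frac{z^2}{\sigma'(Y(z))\,\tau'(Y(z))}\right\}+o(1/p).
\end{equation}
In particular the law of $\mu/\sqrt p$ has a weak limit.

(b) For every $(U,V)$ there is a weight model $(1,V')$, with constant weight on species A, which has the same weak limit.

(c) The two terms of (\ref{expansion}), as functions of $z$, determine $c$ and the laws of $U$ and $V$, up to exchange when $c=1$.
\end{theorem}

\begin{proof}
The expansion is derived in Appendix C. Weak convergence follows from the convergence of the Stieltjes transforms, since $Y(0+)=0$ excludes a loss of mass.

For (b) we use the $S$-transform. For $W>0$ put $\Psi_W(t)=\E[tW/(1-tW)]$ for $t<0$, and $S_W(w)=(1+w)\Psi_W^{-1}(w)/w$ for $-1<w<0$. Then $S_W(0-)=1/\E W$ and
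\[
\sigma(Y)=\frac{Y}{1-Y}S_U(-Y),\qquad \tau(Y)=\frac{cY}{1-cY}S_V(-cY).
\]
For given $c$, equation (\ref{Y}) therefore depends only on $S_U(w/c)S_V(w)$.

We quote two facts about probability laws on $(0,\infty)$. For $c\ge1$, the function $S_U(w/c)$ is again the $S$-transform of such a law, namely the $c$-th free additive convolution power of the law of $U$, dilated by $1/c$ \cite{BB,BN}. The product of two such $S$-transforms is again one, namely that of the free multiplicative convolution \cite{BV}. So there is $V'>0$ with $S_{V'}(w)=S_U(w/c)S_V(w)$, and its mean is $c$. Since the constant $1$ has $S\equiv1$, this proves (b).

For (c), the leading term tends to $2/(1+c)$ as $z\to\infty$. It thus gives $c$ and $Y(z)$, and hence the function $\sigma\tau$ on $(0,1/c)$. Since $\sigma',\tau'\ge1$, the quantity $z^2/(\sigma'\tau')$ vanishes at $z=0+$. Integration of the second term therefore gives $\sigma'\tau'$. Now $\sigma'/\sigma$ and $\tau'/\tau$ are the two roots $\chi$ of
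\begin{equation}
\chi^2-\frac{(\sigma\tau)'}{\sigma\tau}\,\chi+\frac{\sigma'\tau'}{\sigma\tau}=0 ,
\end{equation}
whose coefficients are known. The roots are real analytic, so they are determined up to one global exchange. The conditions $\sigma/Y\to1$ and $\tau/Y\to1$ fix the constants of integration. Thus we know $y_A$ and $y_B$ on an interval, up to exchange. These are Stieltjes transforms of $\hat U$ and $\hat V$ in the variable $1/t$, so they determine the laws of $U$ and $V$. If $c>1$, the means distinguish the two.
\end{proof}

The partner in (b) can be compared with Theorem 1. The variable $\hat U$ has a finite moment of some positive order exactly when $1-y_A(t)/t=O(t^\eta)$ as $t\to0$ for some $\eta>0$, that is, when $\sigma(Y)/Y=1+O(Y^\eta)$. This property passes from $(U,V)$ to $V'$ through the product $\sigma\tau$. The static model and its partner are therefore both admissible for $p>1$. Their adjacency spectral densities differ for every $p>1$, although their rescaled limits coincide.

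\section*{Appendix A}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

This appendix contains the estimates for finite trees.

\begin{proof}[Proof of Lemma 1]
The power series $h(u)=g_A^*(g_B^*(u))=g_A(g_B(q_Au))/q_A$ has non-negative coefficients. It is not affine, by (ii), so it is strictly convex where it converges on the positive axis. Its fixed points there are thus exactly $1$ and $1/q_A$. Hence the dual pair determines $q_A$, then $1/q_B=g_B^*(1/q_A)$, and then $g_A$ and $g_B$ by (\ref{dual}).

Fix $u\in(1,1/q_A)$, so that $h(u)<u$. By continuity there is $z>1$ with $zg_B^*(u)<1/q_B$ and $zg_A^*(zg_B^*(u))\le u$. Induction on the number of generations gives
\[
\E_{Q_A}z^{|F|}\le u<1/q_A,\qquad \E_{Q_B}z^{|F|}\le zg_B^*(u)<1/q_B .
\]
An unconditioned branch therefore satisfies $\E[z^{|F|};|F|<\infty]<1$, and so $\E[z^{|T|};|T|<\infty]\le z$.
\end{proof}

\begin{proof}[Proof of (\ref{top})]
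Let $n=|G|$. For the Laplacian we have $\|{\cal L}\|\le\Delta+\|{\cal A}\|$ and $\|{\cal A}\|^2\le{\rm Tr}\,{\cal A}^2\le2n$.

For the adjacency matrix put $x=\Delta+2\sqrt n$. Root the tree, and let $n_v$ be the size of the subtree at $v$. Starting from the leaves, define $R_v=x/(x-\Sigma_v)$, where $\Sigma_v$ is the sum of $R_u$ over the children of $v$. We claim that
\[
1\le R_v\le1+(n_v-1)/\sqrt n .
\]
If this holds for the children, then $\Sigma_v\le\Delta+\sqrt n$ and $\Sigma_v\le n_v-1$. Hence $R_v-1=\Sigma_v/(x-\Sigma_v)$ lies in the required range. The numbers $\sqrt x/R_v$ are the pivots in the Gaussian elimination of $\sqrt x-{\cal A}$ from the leaves. They are positive, so this matrix is positive definite.
\end{proof}

\begin{proof}[Proof of Lemma 3]
All levels of $J_F$ are at most $2|F|$. A closed walk on a tree crosses an even number of edges, so $w_n\ge0$ in the Laplacian case too. Thus $0\le w_n(F)\le(2|F|)^n$. Put $W_n=\sum_lw_n(F_l)$, so that $W_0=k$.

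Suppose that $|F_l|\le k/4$ for all $l$. Then the root is the only node of maximal degree. By interlacing, all levels except the largest are at most $2\max_l|F_l|\le k/2$. For $x>k/2$, the Schur complement at the root vanishes exactly when
\begin{equation}\label{hub}
x=\sum_{n\ge0}W_nx^{-n}.
\end{equation}
The right side is non-increasing and at least $k$. So there is exactly one solution $X$, and $X\ge k$. Summing a geometric series gives
\begin{equation}\label{tail}
\sum_{n\ge1}W_{m+n}X^{-n}\le\frac2k\sum_{l=1}^k(2|F_l|)^{m+1},\qquad m\ge0 .
\end{equation}

For (a), fix a small $\epsilon>0$. A centred sum of $k$ independent copies of a variable with all moments finite has $2n$-th moment $O(k^n)$. Hence, with probability $1-O(k^{-\infty})$,
\[
\max_l|F_l|\le\frac k4,\qquad \sum_l|F_l|^{r+2}\le Ck,\qquad \Big|\frac{W_m}{k}-\bar w_m\Big|\le\epsilon\quad(m\le r+1).
\]
On this event (\ref{tail}) gives $X=k+O(1)$. Put $t_m=\sum_{n\ge0}W_{m+n}X^{-n-1}$. Then $t_0=1$ by (\ref{hub}), and $Xt_m=W_m+t_{m+1}$. By (\ref{tail}), $|t_m-\bar w_m|\le2\epsilon$ for $m\le r+1$ and large $k$.

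Now set $\omega_n=\sum_{m=0}^nj_mt_{n-m}$. If $\epsilon$ is small enough, (\ref{carry}) shows that $\omega_n\in(\theta,\theta+1)$ for $1\le n\le r+1$. Moreover $\omega_0=1$ and
\[
X\omega_n=\Big(\sum_{m=0}^nj_mW_{n-m}-j_{n+1}\Big)+\omega_{n+1},\qquad 0\le n\le r .
\]
The bracket is an integer, so by (\ref{digits}) it equals $D_n(X)$. The case $n=0$ gives $X\in I_{k-j_1}$, and the other cases give (\ref{sum}).

For (b), fix $\epsilon\le1/8$. The variables $|F|$ and $w_1$ have exponential moments. By a union bound and Chernoff's inequality, outside probability $\e^{-\gamma d}$ we have
\[
\max_l|F_l|\le\epsilon d,\qquad \sum_l|F_l|\le Ck,\qquad |W_1/k-\bar w_1|\le\epsilon ,
\]
where $C$ does not depend on $\epsilon$. All levels other than $X$ are then below $d$. Equations (\ref{hub}) and (\ref{tail}), with $m=0$ and $m=1$, give $X=k+\bar w_1+O(\epsilon)+O(1/k)$. By (\ref{carry}), $k+\bar w_1$ lies in $I_{k-j_1}$ at a fixed positive distance from its ends. For small $\epsilon$ and large $d$ we conclude that $X\in I_{k-j_1}$, which is disjoint from $I_d$.
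\end{proof}

\section*{Appendix B}
\setcounter{equation}{0}
\renewcommand{\theequation}{B.\arabic{equation}}

Here we prove Lemma 2. For the adjacency operator the results of Step 1 are due to Salez \cite[Theorem 2 and Lemma 9]{Sal}. We include a proof because we need the Laplacian as well.

Fix $\mu>0$, with level $x$. Let ${\cal E}$ be the space of real $\ell^2$ solutions of $J\psi=\mu\psi$. By essential self-adjointness, the domain of $J$ consists of all $\psi\in\ell^2$ with $J\psi\in\ell^2$, and ${\cal E}$ is the eigenspace. Let $\Pi$ be the projection onto it.

Let ${\cal S}$ be the set of nodes $u$ with $\Pi\delta_u\ne0$, and $\partial{\cal S}$ the set of its neighbours outside ${\cal S}$. The connected components of ${\cal S}$ are called \emph{clusters}. If $u$ is a neighbour of $v$, we call the component of $T-v$ containing $u$ \emph{resonant} when the restriction of $J$ to it has an $\ell^2$ solution at $\mu$ which does not vanish at $u$.

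\medskip\noindent{\bf Step 1}\medskip

\noindent Let $uv$ be an edge, and let $\psi,\phi\in{\cal E}$. Restrict $\psi$ to the side of the edge containing $u$ and apply $J-\mu$. The result is $\pm\{\psi(u)\delta_v-\psi(v)\delta_u\}$, and it must be orthogonal to $\phi$. Therefore
\begin{equation}\label{wr}
\psi(u)\phi(v)=\psi(v)\phi(u).
\end{equation}
Consequently the vectors $\Pi\delta_u$, for $u$ in a cluster $K$, are non-zero multiples of one unit vector $\psi_K$. This vector vanishes nowhere on $K$. Let each node of $K$ send the mass $\psi_K(u)^2$ to each $u\in K$. A node sends at most $1$, and $u$ receives $|K|\psi_K(u)^2$. By mass transport, all clusters are almost surely finite. Since $\psi_K$ vanishes on $\partial{\cal S}$, the number $\mu$ is an eigenvalue of the restriction of $J$ to $K$.

Next let $v\in\partial{\cal S}$. For each neighbour $u$, let ${\cal E}_u$ be the space of $\ell^2$ solutions on the component of $T-v$ containing $u$. Let $\phi_u\in{\cal E}_u$ represent evaluation at $u$, and put $n_u=\|\phi_u\|^2$ and $n=\sum_un_u>0$. All elements of ${\cal E}$ vanish at $v$, so ${\cal E}$ is the orthogonal complement of $\sum_u\phi_u$ in $\bigoplus_u{\cal E}_u$. Hence
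\[
\Pi\delta_u=\phi_u-\frac{n_u}{n}\sum_{u'}\phi_{u'},\qquad \|\Pi\delta_u\|^2=n_u\Big(1-\frac{n_u}{n}\Big).
\]
Some neighbour lies in ${\cal S}$, so at least two components of $T-v$ are resonant, and $u\in{\cal S}$ exactly when $n_u>0$. For such $u$, the fraction of $\|\Pi\delta_u\|^2$ lying outside the component of $u$ is $n_u/n$.

For a cluster $K$ adjacent to $v$, let $m(K,v)$ be the squared norm of $\psi_K$ on the component of $T-K$ containing $v$. We have just shown that $\sum_Km(K,v)=1$, and clearly $\sum_vm(K,v)\le1$. Sending $m(K,v)/|K|$ from each node of $K$ to $v$ gives
\begin{equation}\label{boundary}
\Prob(o\in\partial{\cal S})\le\E\big[1/|K_o|;\ o\in{\cal S}\big],
\end{equation}
where $K_o$ is the cluster of the root.

\medskip\noindent{\bf Step 2}\medskip

\noindent Let $\epsilon(\mu)$ be the larger of the probabilities that a branch of species A, or of species B, is resonant. If two branches at the root are resonant, their solutions combine to an element of ${\cal E}$ which vanishes at $o$ but not at some neighbour of $o$. By (\ref{wr}), $o\in\partial{\cal S}$. By (ii), a root of either species has at least two children with positive probability. Thus (\ref{boundary}) gives
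\begin{equation}\label{eps}
\epsilon(\mu)^2\le C\,\E\big[1/|K_o|;\ o\in{\cal S}\big].
\end{equation}
Every cluster contains a node of degree at least $\mu/2$, by the row sum bound for eigenvalues. By mass transport within clusters, the expectation in (\ref{eps}) is at most $\Prob(\deg o\ge\mu/2)$. Hence $\epsilon(\mu)\to0$ as $\mu\to\infty$.

We now improve this to an exponential bound. By (iii), the probability that a non-root node of species $s$ has a resonant child branch is at most
\[
\sum_ka_s(k)\min(1,k\epsilon(\mu))\le C\epsilon(\mu)^\eta .
\]
Let $\delta(\mu)$ be this bound divided by $\min_sa_s(0)$.

Suppose that $o\in{\cal S}$. Let $Z$ be the set of neighbours of $K_o$ outside $K_o$, and put $G=K_o\cup Z$. Then $G$ is a finite rooted tree and $Z$ is a set of its non-root leaves. Each node of $Z$ has a resonant child branch in $T$, by Step 1. The nodes of $K_o$ have the same degrees in $G$ as in $T$. So $\mu$ is an eigenvalue of the principal submatrix on $G\setminus Z$ of the matrix of $G$. In particular $x\le\Lambda(G)\le3|G|$.

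Regard trees as ordered, with the species of the root specified. By independence, a given pair $(G,Z)$ arises in this way with probability at most
\begin{equation}\label{pair}
\Prob(T=G)\,\delta(\mu)^{|Z|}.
\end{equation}
We sum over pairs and use Lemma 1 and $\delta(\mu)\to0$. For large $x$ this gives
\[
\Prob(o\in{\cal S})\le\E\big[(1+\delta(\mu))^{|T|};\ x/3\le|T|<\infty\big]\le\e^{-\gamma x}.
\]
Inserting this into (\ref{eps}), we obtain $\delta(\mu)\le\e^{-\gamma_1x}$ for some $\gamma_1>0$ and all large $x$.

\medskip\noindent{\bf Step 3}\medskip

\noindent We have
\[
(\nu-\nu_0)(\{x\})=\E\big[\|\Pi\delta_o\|^2;\ |T|=\infty\big]\le\Prob(o\in{\cal S},\ Z\ne\emptyset).
\]
Sum this over the atoms $x\ge y$, using (\ref{pair}). Each pair $(G,Z)$ can occur for at most $|G|$ values of $x$, and only if $\Lambda(G)\ge y$. Therefore
\[
(\nu-\nu_0)[y,\infty)\le\E\Big[|T|\big\{(1+\e^{-\gamma_1y})^{|T|}-1\big\};\ |T|<\infty,\ \Lambda(T)\ge y\Big].
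\]
For large $y$ and $|T|\le y^{3/2}$, the integrand is at most $2y^3\e^{-\gamma_1y}$. Larger trees contribute at most $\e^{-\gamma y^{3/2}}$, by Lemma 1. This proves Lemma 2. \qed

\section*{Appendix C}
\setcounter{equation}{0}
\renewcommand{\theequation}{C.\arabic{equation}}

Here we derive (\ref{expansion}). Fix $z>0$. For a rooted tree, let $R\in(0,1]$ be the integral of $p/(p+z\mu^2)$ against the adjacency spectral measure at the root. The resolvent recursion \cite{BL,Sal} at the point ${\rm i}\sqrt{p/z}$ reads
\[
R=\Big(1+\frac zp\sum_lR_l\Big)^{-1},
\]
where the sum runs over the child branches. Let $R_A$ and $R_B$ be the variables for branches of the two species, and put
\[
\sigma_p=z\,\E R_B,\qquad \tau_p=z\,\E R_A,\qquad Y_p=\sigma_p\tau_p/z .
\]
Jensen's inequality gives $\E R_A\ge\E(1+z\hat U)^{-1}$, and likewise for $R_B$. So $\sigma_p$ and $\tau_p$ stay in a compact subset of $(0,\infty)$.

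For a node of species A with a Poisson number of children of mean $pu$,
\begin{equation}\label{laplace}
\E[R^n\mid u]=\int_0^\infty t^{n-1}\e^{-t-u\varphi(t)}\,{\rm d}t\quad(n=1,2),\qquad \varphi(t)=p\,\E\big(1-\e^{-tzR_B/p}\big).
\end{equation}
We have $\sigma_pt-\varphi(t)=z^2t^2\E R_B^2/(2p)+O(t^3/p^2)$. For $p\ge z$ we also have $\varphi(t)\ge\gamma\min(t,1)$, and
\[
0\le p\big(\e^{-u\varphi(t)}-\e^{-u\sigma_pt}\big)\le\frac{z^2t^2}{2}\,u\,\e^{-u\varphi(t)}\le\frac{z^2t^2}{2\varphi(t)} .
\]
This bound does not depend on $u$, which is why no higher moments of the weights are needed. Dominated convergence gives
\begin{equation}\label{cond}
\E[R\mid u]=\frac1{1+\sigma_pu}+\frac{z^2\,\E R_B^2}{p}\,\frac{u}{(1+\sigma_pu)^3}+\frac{\epsilon_p(u)}p ,
\end{equation}
where $\epsilon_p$ is uniformly bounded and tends to zero pointwise. The case $n=2$ of (\ref{laplace}), applied to species B, gives $\E R_B^2=y_B'(\tau_p)+O(1/p)$.

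Average (\ref{cond}) over $u=\hat U$ and multiply by $\sigma_p$. Doing the same for species B, we find
\begin{equation}\label{two}
\begin{aligned}
Y_p&=y_A(\sigma_p)-\frac{z^2}{2p}\,\sigma_p\,y_A''(\sigma_p)\,y_B'(\tau_p)+o(1/p),\\
Y_p&=y_B(\tau_p)-\frac{z^2}{2p}\,\tau_p\,y_B''(\tau_p)\,y_A'(\sigma_p)+o(1/p).
\end{aligned}
\end{equation}
In particular $Y_p$ stays in a compact subset of $(0,1/c)$ for large $p$. Put
\[
H(Y)=\frac1{\sigma'(Y)\tau'(Y)}=y_A'(\sigma(Y))\,y_B'(\tau(Y)),\qquad H'=\frac{y_A''y_B'}{y_A'}+\frac{y_A'y_B''}{y_B'} .
\]
Solve (\ref{two}) for $\ln\sigma_p$ and $\ln\tau_p$, and add the results. Since $\sigma_p\tau_p=zY_p$, this gives
\[
\ln z=\ln\frac{\sigma(Y_p)\tau(Y_p)}{Y_p}+\frac{z^2}{2p}H'(Y_p)+o(1/p).
\]
By the definition (\ref{Y}) of $Y(z)$, it follows that
\begin{equation}\label{Yp}
Y_p=Y(z)-\frac{z^3}{2p}\frac{{\rm d}}{{\rm d}z}H(Y(z))+o(1/p).
\end{equation}

At a root of species A we average (\ref{cond}) over $u=U$ instead. We use $\E[Uf(U)]=\E U\,\E f(\hat U)$, and then eliminate $y_A(\sigma_p)$ by (\ref{two}). Since $y_A''(t)=-2\E[\hat U(1+t\hat U)^{-3}]$, the result is
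\[
\begin{aligned}
\E(1-R)&=\E U\Big\{y_A(\sigma_p)-\frac{z^2}{p}\,y_B'(\tau_p)\,\E(1+\sigma_p\hat U)^{-3}\Big\}+o(1/p)\\
&=\E U\Big\{Y_p-\frac{z^2}{p}H(Y(z))\Big\}+o(1/p).
\end{aligned}
\]
At a root of species B the last expression holds with $\E V=c$ in place of $\E U=1$. Averaging with the weights $c/(1+c)$ and $1/(1+c)$, and inserting (\ref{Yp}), we obtain (\ref{expansion}). \qed

\begin{thebibliography}{99}
\bibitem{DGMS} S.N. Dorogovtsev, A.V. Goltsev, J.F.F. Mendes and A.N. Samukhin, Spectra of complex networks, Phys. Rev. E {\bf 68} (2003) 046109.
\bibitem{RAKK} G.J. Rodgers, K. Austin, B. Kahng and D. Kim, Eigenvalue spectra of complex networks, J. Phys. A {\bf 38} (2005) 9431.
\bibitem{N} T. Nagao, Spectral density of complex networks with two species of nodes, arXiv:1208.5153.
\bibitem{GKK} K.-I. Goh, B. Kahng and D. Kim, Universal behavior of load distribution in scale-free networks, Phys. Rev. Lett. {\bf 87} (2001) 278701.
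\bibitem{DLZ} A. Dembo, E. Lubetzky and Y. Zhang, Empirical spectral distributions of sparse random graphs, arXiv:1610.05186.
\bibitem{HP} R.S. Hazra and G. Passuello, Spectrum of directed inhomogeneous random graphs, arXiv:2607.08696.
\bibitem{Sch} A.J. Schwenk, Almost all trees are cospectral, in {\it New Directions in the Theory of Graphs} (Academic Press, 1973) 275.
\bibitem{VV} N. Van de Berg and A. Van Werde, Are sparse graphs typically determined by their spectrum?, arXiv:2602.22757.
\bibitem{BL} C. Bordenave and M. Lelarge, Resolvent of large random graphs, Random Struct. Alg. {\bf 37} (2010) 332.
\bibitem{Sal} J. Salez, Spectral atoms of unimodular random trees, J. Eur. Math. Soc. {\bf 22} (2020) 345; numbering as in arXiv:1609.09374.
\bibitem{ADK} J. Alt, R. Ducatez and A. Knowles, Poisson statistics and localization at the spectral edge of sparse Erd\H{o}s--R\'enyi graphs, Ann. Probab. {\bf 51} (2023) 277.
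\bibitem{HM} E. Hiesmayr and T. McKenzie, The spectral edge of constant degree Erd\H{o}s--R\'enyi graphs, arXiv:2309.11007.
\bibitem{RB} G.J. Rodgers and A.J. Bray, Density of states of a sparse random matrix, Phys. Rev. B {\bf 37} (1988) 3557.
\bibitem{NR} T. Nagao and G.J. Rodgers, Spectral density of complex networks with a finite mean degree, J. Phys. A {\bf 41} (2008) 265002.
\bibitem{EM} N. Enriquez and L. M\'enard, Spectra of large diluted but bushy random graphs, Random Struct. Alg. {\bf 49} (2016) 160.
\bibitem{AL} D. Aldous and R. Lyons, Processes on unimodular random networks, Electron. J. Probab. {\bf 12} (2007) 1454.
\bibitem{Bo} C. Bordenave, Sparse graphs and their Benjamini--Schramm limits: a spectral tour, arXiv:2510.10299.
\bibitem{H} R. van der Hofstad, {\it Random Graphs and Complex Networks}, Volume 2 (Cambridge University Press, 2024).
\bibitem{Re} A. R\'enyi, Representations for real numbers and their ergodic properties, Acta Math. Acad. Sci. Hungar. {\bf 8} (1957) 477.
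\bibitem{BB} S.T. Belinschi and H. Bercovici, Atoms and regularity for measures in a partially defined free convolution semigroup, Math. Z. {\bf 248} (2004) 665.
\bibitem{BN} S.T. Belinschi and A. Nica, On a remarkable semigroup of homomorphisms with respect to free multiplicative convolution, Indiana Univ. Math. J. {\bf 57} (2008) 1679.
\bibitem{BV} H. Bercovici and D. Voiculescu, Free convolution of measures with unbounded support, Indiana Univ. Math. J. {\bf 42} (1993) 733.
\end{thebibliography}

\end{document}
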